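\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{subsection}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Comparison Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{\textbf{A Pointwise Proof of the Core--Halo Theorem\\
for Generalized Statistical Complexity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measures of statistical complexity are designed to peak between order and
disorder. For one such measure, built from the entropies of orders $1$, $q$
and $2q$ with $q>1$, Sharma's core--halo theorem states that every maximizer
on $N\ge2$ states has one large probability and $N-1$ equal smaller ones. We
prove this by integrating a pointwise inequality, which comes from the fact
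that a strictly convex function with two zeros is negative between them and
positive elsewhere. The same inequality shows that the optimized complexity
decreases strictly with the size of the core. It also covers densities on a
domain of finite measure: if the highest value must be taken on a set of at
least a prescribed positive measure, smaller than that of the domain, then
every maximizer has two levels and the smallest permitted core. Without this
requirement the complexity diverges as the core shrinks, and no maximizing
density exists.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} Statistical complexity, R\'enyi
entropy, Core--halo structure, Convexity}

\tableofcontents

\section{Introduction}

A perfect crystal and an ideal gas lie at opposite ends of the entropy scale,
yet both are regarded as simple. A measure of complexity must therefore weigh
the spread of a probability distribution against its concentration. Once such
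a measure has been chosen, the first structural question is which
distributions make it largest.

L\'opez-Ruiz, Mancini and Calbet \cite{LMC} proposed multiplying the Shannon
entropy by the squared distance from equiprobability. Studies of this product
\cite{AP,CL} found maximizers with one dominant state above a flat background.
Catal\'an, Garay and L\'opez-Ruiz \cite{CGL} observed a similar shape for an
exponential version adapted to densities. Recently, Sharma \cite{Sharma}
considered the family
\[
C_q=e^{H_1}\,\frac{P_{2q}}{P_q^{\,2}},\qquad q>1,
\]
where $H_1$ is the Shannon entropy and $P_s$ is the sum, or integral, of the
$s$-th power of the distribution. The main result of that work is the
core--halo theorem: a maximizer takes exactly two values, and the larger one
occupies the smallest admissible set. Its proof derives a stationary equation,
counts the roots, treats the multiplicity of the larger root as a real
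parameter, differentiates by the envelope theorem, and determines the sign of
the resulting expression.

A second route to the discrete theorem is available from the literature on
entropy inequalities. Among probability vectors with a given $P_q$, the vector
with one large entry and all others equal is known to maximize both $H_1$ and
$P_{2q}$. Harremo\"es and Tops\o e \cite{HT} proved the statement about $H_1$
for $q=2$ by a topological method. The general statement is contained in a
theorem of Berry and Sanders \cite[Theorem~1]{BS}, which is the closest
antecedent of our lemma and already has the convexity condition used below.
They analyse a constrained three-variable problem through a chain of lemmas
and then apply the result to every triple of coordinates. C\^{\i}rtoaje's equal
variable theorem \cite{Cirtoaje} is a closely related result. Other proofs use
generalized Vandermonde determinants and oriented simplices \cite{Harremoes},
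or deform the vector in stages while tracking the signs of derivatives
\cite{SI1,SI2}.

The objective of this paper is a short proof that relies on none of these
results. We compare a distribution with the core--halo distribution that has
the same $P_q$, after adding to each integrand a suitable combination of the
two matched moments. This device is classical in the theory of Chebyshev
systems \cite{KN,KS}; see \cite{ENT} for a recent use. Our contribution is the
choice of the combination. We place one critical point at the \emph{halo level
of the new distribution} and the other at the \emph{peak value of the original
one}. The desired inequality then holds at each point separately.

This shortens the argument in three respects. First, no optimization in
several variables takes place, so there are no stationary points to classify
and no faces of the simplex to examine. Second, monotonicity in the size of
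the core follows from the same comparison, with no further calculation. Third,
a pointwise inequality can be summed or integrated, so one proof serves both
settings.

The continuous statement requires a clarification. We show that $C_q$ is
unbounded on densities, so that Theorem~2 of \cite{Sharma}, read literally as
a statement about unrestricted maximizers, holds vacuously. Its proof in
\cite{Sharma} refers to a minimum admissible core measure and to the limit in
which that measure tends to zero. We prove a precise statement for each of
these readings, under the assumptions used there, namely $q>1$ and a domain of
finite measure.

Section~\ref{sec:concepts} fixes notation, and Section~\ref{sec:complexity}
introduces the complexity and the core--halo family.
Section~\ref{sec:comparison} contains the comparison, and
Section~\ref{sec:multiplicity} applies it to the size of the core. The
theorems are stated in Section~\ref{sec:theorem}, and
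Section~\ref{sec:conclusions} concludes.

\section{Necessary Concepts}
\label{sec:concepts}

\subsection{Probability distributions}

We use one notation for two settings. In the \emph{discrete case},
$\Omega=\{1,\dots,N\}$ with $N\ge2$, and $\mu$ is counting measure. In the
\emph{continuous case}, $\mu$ is Lebesgue measure and
$\Omega\subset\mathbb R^d$ has finite positive measure. We write
$L=\mu(\Omega)$, so that $L=N$ in the discrete case.

A \emph{density} is a measurable function $\rho\ge0$ on $\Omega$ with
$\int\rho\,d\mu=1$. In the discrete case this is a probability vector. Sets of
measure zero are ignored throughout.

\subsection{Shannon and R\'enyi entropies}

For $s>1$, and with $0\ln0=0$, put
\begin{equation}
H_1(\rho)=-\int\rho\ln\rho\,d\mu,\qquad
P_s(\rho)=\int\rho^s\,d\mu,\qquad
H_s(\rho)=\frac{\ln P_s(\rho)}{1-s}.
\end{equation}
For $s\ge1$, the number $e^{-H_s}$ is the power mean of order $s-1$ of $\rho$
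under the probability measure $\rho\,d\mu$, order zero being the geometric
mean. A weighted power mean of finitely many positive numbers, not all equal,
increases strictly with its order \cite[Theorem~16]{HLP}. Hence $H_s$ is
strictly decreasing in $s$ when $\rho$ takes exactly two positive values. When
$\rho$ takes only one positive value, $H_s$ does not depend on $s$.

\section{Generalized Statistical Complexity}
\label{sec:complexity}

\subsection{The complexity functional}

From now on $q>1$ is fixed. Following \cite[Section~3]{Sharma}, we work with
\begin{align}
\Phi=\ln C_q&=H_1+\ln P_{2q}-2\ln P_q \label{eq:phi}\\
&=(H_1-H_{2q})+(2q-2)(H_q-H_{2q}). \label{eq:gaps}
\end{align}
Since $L<\infty$, all terms are finite whenever $P_{2q}<\infty$, and in
particular for bounded densities. The functionals $\Phi$ and $C_q$ have the
same maximizers.

\subsection{The core--halo family and its boundary configurations}
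\label{sec:family}

Let $A\subset\Omega$ have measure $M$, where $0<M<L$. For $0\le b\le1/L$,
define the density
\begin{equation}
\sigma_b=
\begin{cases}
a&\text{on }A,\\
b&\text{on }\Omega\setminus A,
\end{cases}
\qquad a=\frac{1-(L-M)b}{M}\ \ge\ \frac1L\ \ge\ b.
\end{equation}
The function $b\mapsto\Phi(\sigma_b)$ is continuous and depends on $A$ only
through $M$. We may therefore set
\begin{equation}
\Phi^*(M)=\max_{0\le b\le1/L}\Phi(\sigma_b).
\end{equation}
The endpoints $\sigma_0$ and $\sigma_{1/L}$ are uniform on $A$ and on $\Omega$
respectively, so \eqref{eq:gaps} gives $\Phi=0$ for both. Every other
$\sigma_b$ takes two positive values, and \eqref{eq:gaps} gives $\Phi>0$. Thus
\emph{the maximum is attained only for $0<b<1/L$}, where $0<b<a$.

\section{Pointwise Comparison and the Emergence of Two Levels}
\label{sec:comparison}

We keep the set $A$ of the previous section. A density $\rho$ is said to
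\emph{peak on} $A$ if there is a constant $c$ such that $\rho=c$ on $A$ and
$\rho\le c$ on $\Omega$. The value $c$ may also occur outside $A$.

\subsection{The comparison}

\begin{lemma}
Let $q>1$ and $0<M=\mu(A)<L<\infty$. If a density $\rho$ peaks on $A$ and is
not constant on $\Omega\setminus A$, then $\Phi(\rho)<\Phi^*(M)$.
\end{lemma}

\begin{proof}
Since $\rho$ is not uniform and has positive mass outside $A$, its peak value
satisfies $1/L<c<1/M$. Jensen's inequality and the bound
$\rho^q\le c^{q-1}\rho$ give
\begin{equation}
P_q(\sigma_{1/L})=L^{1-q}<P_q(\rho)\le c^{q-1}<M^{1-q}=P_q(\sigma_0).
\end{equation}
By continuity, $P_q(\sigma_b)=P_q(\rho)$ for some $b$ with $0<b<1/L<c$.

Let $F(t)$ be either $-t\ln t$ or $t^{2q}$. In the variable $u=t^{q-1}$, the
derivative $F'(t)$ equals
\begin{equation}
-1-\frac{\ln u}{q-1}\qquad\text{or}\qquad 2q\,u^{(2q-1)/(q-1)},
\end{equation}
and both expressions are strictly convex for $u>0$. As $b^{q-1}\ne c^{q-1}$,
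we can choose $\alpha,\beta\in\mathbb R$ so that
\begin{equation}
G(t)=F(t)-\alpha t-\beta t^q\qquad\text{satisfies}\qquad G'(b)=G'(c)=0.
\end{equation}
Then $G'(t)=F'(t)-\alpha-q\beta u$ is also strictly convex in $u$, so it is
negative between its two zeros and positive outside them. Thus $G$ rises on
$[0,b]$, falls on $[b,c]$, and rises on $[c,\infty)$, strictly in each case.
In particular, $b$ is the unique maximum point of $G$ on $[0,c]$, and $c$ is
the minimum point of $G$ on $[b,\infty)$. Since $\rho\le c$ and $a\ge b$,
\begin{equation}
\label{eq:pointwise}
\boxed{
\begin{aligned}
G(\rho)&\le G(b)=G(\sigma_b)&&\text{on }\Omega\setminus A,\\
G(\rho)&=G(c)\le G(a)=G(\sigma_b)&&\text{on }A.
\end{aligned}}
\end{equation}
The first inequality is strict on a set of positive measure, because $\rho$ is
not constant on $\Omega\setminus A$.

Now integrate \eqref{eq:pointwise}. The terms in $\alpha$ and $\beta$ cancel,
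since $\rho$ and $\sigma_b$ have the same mass and the same $P_q$. What
remains is $\int F(\rho)\,d\mu<\int F(\sigma_b)\,d\mu$. For the two choices of
$F$ this reads
\begin{equation}
H_1(\rho)<H_1(\sigma_b),\qquad P_{2q}(\rho)<P_{2q}(\sigma_b).
\end{equation}
By \eqref{eq:phi}, $\Phi(\rho)<\Phi(\sigma_b)\le\Phi^*(M)$.
\end{proof}

\subsection{Reduction to two levels}

A density that peaks on $A$ and \emph{is} constant on $\Omega\setminus A$ is
one of the $\sigma_b$. The lemma and Section~\ref{sec:family} therefore show
that every density $\rho$ peaking on $A$ satisfies
\begin{equation}
\label{eq:main}
\boxed{\Phi(\rho)\le\Phi^*(M),\quad\text{with equality only if }
\rho=\sigma_b\text{ for some }0<b<1/L.}
\end{equation}
The bound is attained, by the definition of $\Phi^*(M)$.

\begin{remark}
Although we do not need it, the same convexity explains the count of
stationary levels in \cite{Sharma}. The stationary equation there is
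$\ln t+A_qt^{q-1}-B_qt^{2q-1}+C=0$, with $B_q>0$. Its left side is strictly
concave in $u=t^{q-1}$ and so has at most two positive zeros. A positive
stationary density is thus either uniform or two-valued.
\end{remark}

\section{Multiplicity Optimization}
\label{sec:multiplicity}

The shape of the maximizers is already determined by \eqref{eq:main}. We now
describe how the optimal value depends on the size of the core.

\subsection{Monotonicity in the size of the core}

Let $0<M'<M<L$, with $M'$ and $M$ integers in the discrete case. Choose sets
$A'\subset A$ of measures $M'$ and $M$. An optimal $\sigma_b$ for $A$ peaks on
$A'$, and it takes both of the distinct values $a$ and $b$ on
$\Omega\setminus A'$. The lemma, applied with $A'$, gives
\begin{equation}
\label{eq:monotone}
\boxed{\Phi^*(M)<\Phi^*(M').}
\end{equation}

\subsection{The limit of a vanishing core}

For $M\le L/2$, place half of the mass on $A$, so that $a=1/(2M)$ and
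$b=1/(2(L-M))$. This density has
\[
e^{H_1}=2\sqrt{M(L-M)},\qquad P_{2q}\ge Ma^{2q},\qquad P_q\le a^{q-1}.
\]
Consequently
\begin{equation}
\label{eq:diverge}
e^{\Phi^*(M)}\ \ge\ 2\sqrt{M(L-M)}\;Ma^2\ =\ \frac12\sqrt{\frac{L-M}{M}}.
\end{equation}

\section{The Core--Halo Theorem}
\label{sec:theorem}

We now state the results, beginning with the discrete one. It contains
Theorem~1 of \cite{Sharma} together with the ordering of multiplicities from
Section~7 of that paper.

\begin{theorem}[Discrete distributions]
Let $q>1$ and $N\ge2$. The complexity
\[
C_q=\exp\bigl[H_1+(2q-2)H_q-(2q-1)H_{2q}\bigr]
\]
attains its maximum over all probability vectors of length $N$. After a
permutation of coordinates, every maximizer is
\[
(w_c,\underbrace{w_h,\dots,w_h}_{N-1}),\qquad 0<w_h<w_c.
\]
Moreover, the optimal values of $\Phi=\ln C_q$ for cores of $1,\dots,N-1$
states satisfy $\Phi^*(1)>\Phi^*(2)>\dots>\Phi^*(N-1)$.
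\end{theorem}

\begin{proof}
Every probability vector peaks on $A=\{i\}$, where $i$ is the index of a
largest entry. Apply \eqref{eq:main} with $M=1$. The last assertion is
\eqref{eq:monotone}.
\end{proof}

In the continuous case, call the set on which a density equals its essential
supremum its \emph{core}. A density whose core has positive measure is
bounded.

\begin{theorem}[Continuous distributions]
Let $q>1$, and let $\Omega\subset\mathbb R^d$ have Lebesgue measure
$0<L<\infty$.
\begin{enumerate}
\item[(i)] Fix $0<M<L$. Among the densities whose core has measure at least
$M$, the functional $\Phi$ attains its maximum, which is $\Phi^*(M)$. Every
maximizer takes exactly two values $0<\rho_h<\rho_c$, and its core has measure
exactly $M$.
\item[(ii)] The function $\Phi^*$ is strictly decreasing on $(0,L)$, and
$\Phi^*(M)\to\infty$ as $M\to0^+$. Hence every density with $P_{2q}<\infty$
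has smaller complexity than the optimal core--halo densities with sufficiently
small cores, and none of them is an unrestricted maximizer.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), choose a subset $A$ of the core with $\mu(A)=M$. The density peaks on
$A$, so \eqref{eq:main} applies. In the case of equality the density is
$\sigma_b$ with $0<b<a$, whose core is exactly $A$. Part (ii) follows from
\eqref{eq:monotone} and \eqref{eq:diverge}.
\end{proof}

\begin{remark}
By (ii), the literal statement of Theorem~2 of \cite{Sharma} holds because
there is no maximizer to describe. The same is true on a domain of infinite
measure, since \eqref{eq:diverge} can be used on a subset of finite measure.
Part (i) gives the core--halo conclusion in a setting where maximizers exist.
\end{remark}

\section{Conclusions and Future Perspectives}
\label{sec:conclusions}

For $q>1$ and a domain of finite measure, both the two-level structure and the
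preference for a small core come from the inequality \eqref{eq:pointwise}. At
fixed $P_q$, flattening the halo raises the two factors $e^{H_1}$ and
$P_{2q}/P_q^{\,2}$ of the complexity together. The discrete and continuous
problems differ only in that a finite set has a smallest possible core, while
a continuum does not.

What remains is the one-variable problem of maximizing $\Phi(\sigma_b)$ over
$b$. The core--halo theorem makes no assertion about the value of the optimal
$b$, its uniqueness, or its dependence on $q$, and we have not studied these
questions here.

\section{Data Availability}

This work uses no data and no numerical computation.

\section{Declaration of AI Usage}

The proofs and the text of this paper were produced by an AI system.

\begin{thebibliography}{99}

\bibitem{LMC}
R.~L\'opez-Ruiz, H.~L. Mancini and X.~Calbet,
A statistical measure of complexity,
\emph{Phys. Lett. A} \textbf{209} (1995), 321--326.

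\bibitem{AP}
C.~Anteneodo and A.~R. Plastino,
Some features of the L\'opez-Ruiz--Mancini--Calbet (LMC) statistical measure
of complexity,
\emph{Phys. Lett. A} \textbf{223} (1996), 348--354.

\bibitem{CL}
X.~Calbet and R.~L\'opez-Ruiz,
Tendency towards maximum complexity in a nonequilibrium isolated system,
\emph{Phys. Rev. E} \textbf{63} (2001), 066116.

\bibitem{CGL}
R.~G. Catal\'an, J.~Garay and R.~L\'opez-Ruiz,
Features of the extension of a statistical measure of complexity to continuous
systems,
\emph{Phys. Rev. E} \textbf{66} (2002), 011102.

\bibitem{Sharma}
A.~Sharma,
A unified discrete and continuous theory of core--halo complexity maximizers,
arXiv:2607.17907 (2026).

\bibitem{HT}
P.~Harremo\"es and F.~Tops\o e,
Inequalities between entropy and index of coincidence derived from information
diagrams,
\emph{IEEE Trans. Inform. Theory} \textbf{47} (2001), 2944--2960.

\bibitem{BS}
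D.~W. Berry and B.~C. Sanders,
Bounds on general entropy measures,
\emph{J. Phys. A} \textbf{36} (2003), 12255; arXiv:quant-ph/0305059.

\bibitem{Cirtoaje}
V.~C\^{\i}rtoaje,
The equal variable method,
\emph{J. Inequal. Pure Appl. Math.} \textbf{8} (2007), no.~1, Article~15.

\bibitem{Harremoes}
P.~Harremo\"es,
Joint range of R\'enyi entropies,
arXiv:0904.2477 (2009).

\bibitem{SI1}
Y.~Sakai and K.~Iwata,
Extremal relations between Shannon entropy and $\ell_\alpha$-norm,
arXiv:1601.07678 (2016).

\bibitem{SI2}
Y.~Sakai and K.~Iwata,
Sharp bounds between two R\'enyi entropies of distinct positive orders,
arXiv:1605.00019 (2016).

\bibitem{KN}
S.~Karlin and A.~Novikoff,
Generalized convex inequalities,
\emph{Pacific J. Math.} \textbf{13} (1963), 1251--1279.

\bibitem{KS}
S.~Karlin and W.~J. Studden,
\emph{Tchebycheff Systems: With Applications in Analysis and Statistics},
Interscience, New York, 1966.

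\bibitem{ENT}
A.~Eskenazis, P.~Nayar and T.~Tkocz,
Sharp comparison of moments and the log-concave moment problem,
\emph{Adv. Math.} \textbf{334} (2018), 389--416; arXiv:1801.07597.

\bibitem{HLP}
G.~H. Hardy, J.~E. Littlewood and G.~P\'olya,
\emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.

\end{thebibliography}

\end{document}
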